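# A NOTE ON BOOTSTRAPPING THE SAMPLE MEDIAN AND REGRESSION QUANTILES: THE EXACT TAIL CONDITION

Claude

*Autonomous unpublished manuscript*

Ghosh, Parr, Singh and Babu (1984) proved that the bootstrap variance of the sample median is strongly consistent if some moment of positive order is finite. We treat the median as the intercept-only case of a linear regression quantile, with pairs resampled and the parameter unrestricted. We find tail conditions on the error $\varepsilon$ that are necessary and sufficient for strong, and for weak, consistency of the bootstrap covariance matrix. We assume a fixed dimension, an intercept, more than two moments of the regressors, a local condition on the error density, and a logarithmic moment of the nonzero design determinants. The answer depends on the design through a Laplace transform. If the regressors are bounded or independent of the error, strong consistency is equivalent to integrability, over large $|\varepsilon|$, of $\log|\varepsilon|/\log\log|\varepsilon|$ for the median, of $\log|\varepsilon|/\log\log\log|\varepsilon|$ for regressors with a bounded joint density, and of $\log|\varepsilon|$ when one regressor is a dummy variable.

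*Key words and phrases.* Bootstrap, median, quantile regression, standard error estimation, breakdown.

**1. Introduction and notation.** Let $(x_1,y_1),(x_2,y_2),\dots$ be independent copies of $(x,y)$, where $y$ is real and $x\in\mathbb R^d$ has first coordinate 1. Fix $\tau\in(0,1)$, and put $\psi(u)=\tau-I(u<0)$ and $\rho(u)=u\psi(u)$. The regression quantile $\hat\beta_n$ of Koenker and Bassett (1978) is any minimizer over $\mathbb R^d$ of $\sum_{i\le n}\rho(y_i-x_i'b)$. For its target $\beta$ we write $\varepsilon=y-x'\beta$. Two conditions will be used.

**(A1)** $E|x|^q<\infty$ for some $q>2$, and $E[x\psi(\varepsilon)]=0$. On some fixed interval $(-u_0,u_0)$, the law of $\varepsilon$ given $x$ has a density $f(u\mid x)$ that is bounded in $(u,x)$ and continuous at $u=0$. The matrix $H=E[f(0\mid x)xx']$ is nonsingular.

**(A2)** The determinant $D=\det(x_1,\dots,x_d)$ satisfies $E\big[\,|\log|D||^{2d}\,I(0<|D|<1)\big]<\infty$.

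Condition (A2) allows $D=0$. It covers finitely valued regressors, regressors with a bounded joint density, and mixtures of the two (see Section 3). The asymptotic covariance matrix of $\sqrt n(\hat\beta_n-\beta)$ is

$$\Sigma=H^{-1}JH^{-1},\qquad J=E[\psi(\varepsilon)^2xx'].$$

To bootstrap (Efron, 1979), draw $n$ pairs with replacement from the sample, and let $W_i$ count the draws of the $i$th pair. Let $\beta_n^*$ be any minimizer of $\sum W_i\rho(y_i-x_i'b)$ that lies in the span of the resampled $x_i$. The last requirement matters only for singular resamples, which may also be discarded (see Section 3). Minimizers are chosen measurably. We write $P_*$ and $E_*$ for probability and expectation given the sample, and set

$$T_n^*=\sqrt n(\beta_n^*-\hat\beta_n),\qquad \hat\Sigma_n=\operatorname{Cov}_*(T_n^*).$$

When $d=1$ and $\tau=\frac12$, $\hat\beta_n$ is a sample median and $\Sigma=1/(4f^2(0))$. In that case (A2) is empty, and (A1) holds if the distribution function has a positive continuous derivative near the median. For this case Ghosh, Parr, Singh and Babu (1984) showed that $\hat\Sigma_n\to\Sigma$ almost surely (a.s.) if $E|y|^\alpha<\infty$ for some $\alpha>0$, and that some tail condition is needed. Babu (1986) weakened the condition to $E\log(1+|y|)<\infty$. Banerjee and Chakrabarty (2025) treat smaller resamples under a moment of positive order, and they record as open the problem of identifying the tails for which consistency fails.

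Less is known in regression. Hahn (1995) proved that the bootstrap distribution is consistent in probability. Hahn and Liao (2021) showed that distributional consistency in general yields only conservative standard errors. Kato (2011) obtained convergence in probability of bootstrap moments, with an application to quantile regression over a bounded parameter set; see also Cheng (2015). Hagemann (2017) proved covariance consistency for a wild gradient bootstrap. He too takes the parameter set compact, in order to exclude the phenomenon of Ghosh et al., and he recalls Kato's remark that one might restrict moments of the response instead. We know of no earlier necessary and sufficient condition for the unrestricted estimator.

To state ours, define for $s\ge0$ and any $a\in\mathbb R^d$ with first coordinate 1

$$\Lambda(a,s)=-\log\ \sup_{b:\,a'b=1}E\exp(-s|x'b|). \tag{1.1}$$

This is small when much of the design lies near a hyperplane that misses $a$. Evaluating it at the random point $x$, put

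$$N=\min\{n\ge2:\ \log^+|\varepsilon|\le n\Lambda(x,\log n)\}. \tag{1.2}$$

We prove that, under (A1) and (A2), **$\hat\Sigma_n$ is strongly consistent if and only if $EN<\infty$, and weakly consistent if and only if $nP(N>n)\to0$.** The same conditions govern the bootstrap moments of every positive order. Outside $(-u_0,u_0)$, the dependence of $\varepsilon$ on $x$ is restricted only by $E[x\psi(\varepsilon)]=0$.

For $d=1$ we have $\Lambda(1,s)=s$, and the result sharpens the theorems of Ghosh et al. and of Babu. Its main content is for $d\ge2$, where the threshold moves with the design.

EXAMPLE. Let $\tau=\frac12$. Let $\varepsilon$ be symmetric and independent of $x$, with a positive continuous density near 0 and with

$$P(|\varepsilon|>t)=\{\log t\,\cdot\,\log\log t\,\cdot\,(\log\log\log t)^\nu\}^{-1}$$

for large $t$, where $\nu\ge0$. By Corollary 1 below, strong consistency holds

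- for every $\nu$, if $x=1$;
- exactly when $\nu>0$, if $x=(1,z)'$ with $z$ normal or uniform;
- exactly when $\nu>1$, if $x=(1,z)'$ with $z$ a nondegenerate Bernoulli variable.

The bootstrap distribution is strongly consistent in all these cases, by Lemma 2.

Our proof borrows from Ghosh et al. the use of uniform integrability over separate zones, and the observation that one outlier, drawn many times, can ruin the variance. Singh (1998) studies the breakdown of bootstrap quantiles. The idea of comparing $\sum|x_i'b|$ over the outliers with the same sum over the other points comes from the breakdown theory of $L_1$ regression; see He, Jurečková, Koenker and Portnoy (1990) and Ellis and Morgenthaler (1992). The new step is a pair of matching bounds, Lemmas 4 and 5, for the bootstrap probability of such a breakdown.

**2. The main result.** We prepare for the theorem with five lemmas. Put

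$$\kappa=\min(\tau,1-\tau),\quad \ell_i=\log^+|\varepsilon_i|,\quad \hat b=\hat\beta_n-\beta,\quad b^*=\beta_n^*-\beta .$$

Define $\gamma>0$ by $1/q=\frac12-4\gamma$, and let

$$M_n=n^{1/2-4\gamma},\qquad r_n=n^{-1/2+\gamma},\qquad u_n=n^{-1/2-\gamma}.$$

The letters $c,C$ denote positive nonrandom constants that may change from line to line. The meaning of "large $n$" may depend on the sample sequence, but not on the resample or on the variables $i$ and $t$ below. By (A1), the Borel–Cantelli lemma and the strong law, a.s. for large $n$,

$$\max_{i\le n}|x_i|\le M_n,\qquad n^{-1}\textstyle\sum_{i\le n}|x_i|^2\le C,\qquad x_1,\dots,x_n\text{ span }\mathbb R^d. \tag{2.1}$$

The first lemma is a standard inequality of Vapnik–Chervonenkis type. We use it only for jointly measurable classes with a Euclidean parameter.

LEMMA 1. *Let $\mathbb P_n$ be the empirical measure of $n$ independent observations from $P$. Let $\mathcal W$ be a class of functions taking at most $(n+1)^V$ distinct vectors of values on any $n$ points. Suppose $|w|\le G\le M$ for all $w\in\mathcal W$, and $PG^2\le\sigma^2$. Then, for $u>0$,*

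$$P\Big(\sup_{w}|\mathbb P_nw-Pw|>u\Big)\le12(n+1)^V\exp\Big\{-\frac{nu^2}{64(\sigma^2+Mu)}\Big\}.$$

PROOF. Put $\omega=\sigma^2+Mu$. We may assume $nu^2\ge8\omega$, since otherwise the bound exceeds 1. By symmetrization (Pollard, 1984, Section II.3), the left side is then at most $4P(\sup_w|\mathbb P_n^\circ w|>u/4)$, where $\mathbb P_n^\circ$ attaches independent random signs to the observations. Given observations with $\mathbb P_nG^2\le2\omega$, Hoeffding's inequality bounds the last probability by $2(n+1)^V\exp(-nu^2/(64\omega))$. Chernoff's inequality gives

$$P(\mathbb P_nG^2>2\omega)\le\exp(-n\omega/(3M^2))\le\exp(-nu^2/(3\omega)).\qquad\square$$

The next lemma disposes of all values of $|b^*|$ up to $e^{4\sqrt n}$. It needs no tail condition.

LEMMA 2. *Assume* (A1). *Almost surely, the conditional law of $T_n^*$ converges weakly to $\mathcal N(0,\Sigma)$; for large $n$,*

$$|\hat b|\le1,\qquad P_*(|b^*|>1)\le\exp(-n^{1/2+\gamma}); \tag{2.2}$$

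*and for every $p>0$,*

$$E_*\big[|T_n^*|^p\,I(|b^*|\le e^{4\sqrt n})\big]=O(1). \tag{2.3}$$

PROOF. Let $S(b)=n^{-1}\sum x_i\psi(\varepsilon_i-x_i'b)$, let $S^*(b)$ be the same sum with weights $W_i$, and let $g(b)=E[x\psi(\varepsilon-x'b)]$. The vector $-S(b)$ is a subgradient at $b$ of the convex function $n^{-1}\sum\rho(\varepsilon_i-x_i'b)$, which $\hat b$ minimizes. Hence, for any $b_0$ and $r>0$,

$$|\hat b-b_0|>r\ \Longrightarrow\ v'S(b_0+rv)\ge0\quad\text{for }v=(\hat b-b_0)/|\hat b-b_0|. \tag{2.4}$$

The same holds for $b^*$ and $S^*$, whichever minimizer is chosen.

Since $M_nr_n=n^{-3\gamma}$, for large $n$ and $|b|\le r_n$ we have

$$h_n(b):=E\big[xI(|x|\le M_n)\{\psi(\varepsilon)-\psi(\varepsilon-x'b)\}\big]=E\Big[xI(|x|\le M_n)\int_0^{x'b}f(u\mid x)\,du\Big].$$

By dominated convergence there are constants $\delta_n\to0$ such that

$$|h_n(b_1)-h_n(b_2)-H(b_1-b_2)|\le\delta_n|b_1-b_2|\qquad(|b_1|,|b_2|\le r_n). \tag{2.5}$$

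Apply Lemma 1 to each coordinate of the two classes

$$xI(|x|\le M_n)\psi(\varepsilon-x'b),\quad b\in\mathbb R^d;\qquad\quad xI(|x|\le M_n)\{\psi(\varepsilon-x'b)-\psi(\varepsilon)\},\quad|b|\le r_n .$$

The counting hypothesis holds with $V$ depending only on $d$, because $n$ affine functions of $b$ have polynomially many sign patterns. For the first class take $M=M_n$, $\sigma^2=C$ and $u=r_n/\log n$. The second has envelope $G_n=|x|I(|x|\le M_n,\ |\varepsilon|\le n^{-3\gamma})$, with $EG_n^2\le Cn^{-3\gamma}$; here take $u=u_n$. Both probability bounds are at most $\exp(-cn^\gamma)$ for large $n$. Also $E|x|I(|x|>M_n)=O(M_n/n)=o(u_n)$. Thus, a.s. for large $n$,

$$\sup_b|S(b)-g(b)|\le\frac{Cr_n}{\log n},\qquad\sup_{|b|\le r_n}|S(b)-S(0)+h_n(b)|\le Cu_n. \tag{2.6}$$

Chernoff's inequality bounds $P(\mathbb P_nG_n^2>Cn^{-3\gamma})$ by $\exp(-cn^{5\gamma})$, which is summable. So Lemma 1 applies in the same way to sampling from $\mathbb P_n$. It follows that (2.6) also holds for $S^*$, with a larger $C$, on an event $\Omega_n$ with $P_*(\Omega_n^c)\le\exp(-cn^\gamma)$.

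Since $g(0)=0$, we have $S(0)=o(r_n)$. By (2.5), the map $b\mapsto b+H^{-1}\{S(0)-h_n(b)\}$ is a contraction of the ball $|b|\le r_n/2$ into itself. Its fixed point $b_0$ solves $h_n(b_0)=S(0)$. If $C_1$ is a large constant, (2.5) and (2.6) give, for every unit vector $v$,

$$v'S(b_0+C_1u_nv)\le Cu_n-(v'Hv-\delta_n)C_1u_n<0 .$$

Hence $|\hat b-b_0|\le C_1u_n$ by (2.4). Likewise, on $\Omega_n$, $|b^*-b_0^*|\le C_1u_n$, where $|b_0^*|\le r_n/2$ and $h_n(b_0^*)=S^*(0)$. Put $Z_n^*=\sqrt n\{S^*(0)-S(0)\}$. Applying (2.5) to $b_0^*$ and $b_0$, we find

$$|T_n^*-H^{-1}Z_n^*|\le C\delta_n|Z_n^*|+2C_1n^{-\gamma}\quad\text{on }\Omega_n. \tag{2.7}$$

Now $\sqrt n\,Z_n^*$ is a sum of $n$ conditionally independent centered vectors. They are bounded by $2M_n=o(\sqrt n)$, and their common covariance matrix tends to $J$ a.s. Lindeberg's theorem gives the limit $\mathcal N(0,J)$ for $Z_n^*$, and Bernstein's inequality gives $E_*|Z_n^*|^p=O(1)$ for all $p$. The weak convergence of $T_n^*$ follows from (2.7).

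Next, split the expectation $g(b)-g(0)$ according to whether $|x||b|<u_0$. Dominated convergence and $E|x|^2<\infty$ give $g(b)=-Hb+o(|b|)$ as $b\to0$. So there are $r\in(0,1]$ and $\eta>0$ with $v'g(rv)\le-3\eta$ for all unit $v$. By (2.4) and (2.6), for large $n$, $|b^*|>1$ implies $\sup_b|S^*(b)-S(b)|>\eta$. By Lemma 1 this has $P_*$-probability at most $Cn^V\exp(-cn/M_n)$. Since $n/M_n=n^{1/2+4\gamma}$, (2.2) follows.

Finally, $\Omega_n$ contributes $O(1)$ to (2.3), by (2.7). The rest is at most

$$(2\sqrt n)^p\big\{\exp(-cn^\gamma)+\exp(4p\sqrt n-n^{1/2+\gamma})\big\}\to0.\qquad\square$$

We turn to the design. Let $\Lambda_0(s)=-\log\sup_{|v|=1}E\exp(-s|x'v|)$, and put

$$s_n=\tfrac12\kappa\gamma\log n,\qquad\lambda_i=\Lambda(x_i,s_n),\qquad L_n(b)=n^{-1}\textstyle\sum_{j\le n}\exp(-s_n|x_j'b|).$$

For $i\le n$, let $\mathcal B_i$ be the set of solutions of the nonsingular systems

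$$x_i'b=1,\qquad x_{j_1}'b=\dots=x_{j_{d-1}}'b=0\qquad(j_1,\dots,j_{d-1}\le n). \tag{2.8}$$

It has at most $n^{d-1}$ elements. The dependence of $\lambda_i$ and $\mathcal B_i$ on $n$ is suppressed.

LEMMA 3. *Assume* (A1).

(a) *$\Lambda(a,\cdot)$ and $\Lambda_0$ are concave, nondecreasing and zero at 0. For $s>0$,*

$$0<\Lambda_0(s)/|a|\le\Lambda(a,s)\le s.$$

(b) *Almost surely, for large $n$ and all $i\le n$, we have $n\lambda_i\ge cn^{1/2+4\gamma}$ and*

$$L_n(b)+n^{-1/2+2\gamma}\le e^{-\lambda_i/2}\quad\text{for every }b\text{ with }x_i'b=1, \tag{2.9}$$

$$L_n(b)\ge e^{-2\lambda_i}\quad\text{for some }b\text{ with }x_i'b=1. \tag{2.10}$$

(c) *If $x_1,\dots,x_n$ span $\mathbb R^d$ and $\pi_1,\dots,\pi_n\ge0$, then $\sum_j\pi_j|x_j'b|$ attains its minimum over $\{b:x_i'b=1\}$ at a point of $\mathcal B_i$.*

PROOF. (a) Each function $s\mapsto-\log E\exp(-s|x'b|)$ has the first three properties, and infima preserve them. Since $H$ is nonsingular, $E\exp(-s|x'v|)<1$ for every unit $v$. Continuity and compactness then give $\Lambda_0(s)>0$. If $a'b=1$, then $|b|\ge1/|a|$. As $|a|\ge1$, concavity gives $\Lambda(a,s)\ge\Lambda_0(s/|a|)\ge\Lambda_0(s)/|a|$. For the upper bound take $b=(1,0,\dots,0)'$.

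(b) By (a) and (2.1), $\Lambda_0(1)/M_n\le\lambda_i\le\frac14\gamma\log n$ for large $n$. Let $L(b)=E\exp(-s_n|x'b|)$. Lemma 1 applies to the indicators $I(|x'b|\le t)$, and $e^{-z}=\int_0^\infty I(z\le t)e^{-t}dt$ for $z\ge0$. Therefore $\sup_b|L_n(b)-L(b)|\le r_n$ for large $n$, a.s.

The supremum of $L(b)$ over $x_i'b=1$ is $e^{-\lambda_i}$. Both $e^{-\lambda_i/2}-e^{-\lambda_i}$ and $e^{-3\lambda_i/2}-e^{-2\lambda_i}$ are at least

$$\tfrac12\lambda_ie^{-2\lambda_i}\ge cn^{-1/2+3\gamma},$$

which eventually exceeds $r_n+n^{-1/2+2\gamma}$. This gives (2.9) and (2.10).

(c) Prescribing weak signs for all the $x_j'b$ divides the hyperplane $x_i'b=1$ into polyhedra. None contains a line, since the $x_j$ span $\mathbb R^d$. On each of them the function is linear and nonnegative, so it is minimized at a vertex. Every vertex solves a nonsingular system (2.8). $\square$

By part (a), $N$ is finite. The quantity that decides consistency is

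$$R_n=\max_{i\le n}\frac{\ell_i}{n\lambda_i}.$$

LEMMA 4. *Assume* (A1), (A2) *and $\sup_nnP(N>n)<\infty$. Almost surely, for large $n$ and all $t\ge\sqrt n$,*

$$P_*(|b^*|>e^{4t})\le n^d\exp\{-t/(2R_n)\},$$

*where the right side is read as 0 if $R_n=0$.*

PROOF. Write $\|b\|_*=\sum_jW_j|x_j'b|$. We first compare this seminorm with $|b|$. By (A2),

$$\textstyle\sum_nn^{d-1}P(0<|D|<e^{-\sqrt n})<\infty .$$

Apply the Borel–Cantelli lemma to the $d$-tuples of indices, grouped by their largest index. Almost surely, for large $n$, every nonzero determinant formed from $d$ of $x_1,\dots,x_n$ is at least $e^{-\sqrt n}$ in absolute value. By (2.1), the corresponding matrix has least singular value at least $e^{-\sqrt n}(\sqrt d\,M_n)^{1-d}\ge e^{-2\sqrt n}$.

Any linearly independent subset of $x_1,\dots,x_n$ can be completed to the rows of such a matrix, and deleting rows of a square matrix does not decrease the least singular value. Hence $\|b\|_*\ge e^{-2\sqrt n}|b|$ for all $b$ in the span of the resampled $x_j$. Since $\beta_n^*$ lies in that span, $b^*$ is within $|\beta|$ of its projection on it. Consequently, for large $n$ and $t\ge\sqrt n$,

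$$|b^*|>e^{4t}\ \Longrightarrow\ \|b^*\|_*\ge e^{-2\sqrt n}(|b^*|-|\beta|)>2ne^t/\kappa. \tag{2.11}$$

Let $O=\{j\le n:\ell_j>t\}$ and $W(O)=\sum_{j\in O}W_j$. We have $\kappa|u|\le\rho(u)\le(1-\kappa)|u|$, and $\rho$ has Lipschitz constant $1-\kappa$. Thus

$$\rho(\varepsilon-u)-\rho(\varepsilon)\ge\kappa|u|-\min(|u|,|\varepsilon|).$$

Comparing the bootstrap criterion at $\beta_n^*$ and at $\beta$ gives

$$0\ge\kappa\|b^*\|_*-\textstyle\sum_{j\in O}W_j|x_j'b^*|-ne^t.$$

So, by (2.11), on the event $|b^*|>e^{4t}$,

$$\|b^*\|_*<(2/\kappa)\,W(O)\max_{j\in O}|x_j'b^*|.$$

In particular, the event is impossible if $O$ is empty. Otherwise let $i\in O$ attain the maximum, and divide $b^*$ by $x_i'b^*$. By Lemma 3(c),

$$\{|b^*|>e^{4t}\}\subset\bigcup_{i\in O}\ \bigcup_{b\in\mathcal B_i}\big\{\|b\|_*<(2/\kappa)W(O)\big\}. \tag{2.12}$$

The pairs $(i,b)$ do not depend on the resample, and there are at most $n^d$ of them.

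Next we count $O$. By Lemma 3(a), $\log^+|\varepsilon|\le N\log N$. Hence

$$P(\ell_1>\sqrt n)\le P(N>\sqrt n/\log n)=O(n^{-1/2}\log n).$$

Chernoff's inequality and the Borel–Cantelli lemma show that, a.s. for large $n$, $\#O\le n^{1/2+\gamma}$ for all $t\ge\sqrt n$.

Fix $i\in O$ and $b\in\mathcal B_i$. The $n$ draws are independent and $\exp(2s_n/\kappa)=n^\gamma$. So, by Markov's inequality and (2.9),

$$\begin{aligned}P_*\big(\|b\|_*<(2/\kappa)W(O)\big)&\le E_*\exp\{(2s_n/\kappa)W(O)-s_n\|b\|_*\}\\&\le\{L_n(b)+n^{\gamma-1}\#O\}^n\le e^{-n\lambda_i/2}.\end{aligned}$$

Since $n\lambda_i\ge\ell_i/R_n>t/R_n$, the lemma follows from (2.12). $\square$

LEMMA 5. *Assume* (A1). *There is a constant $K$ such that, a.s., for large $n$ and all $i\le n$,*

$$P_*\big(\text{the resampled }x_j\text{ span }\mathbb R^d\text{ and }x_i'\beta_n^*=y_i\big)\ge\exp(-Kn\lambda_i).$$

PROOF. Take $b$ as in (2.10), and put

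$$u=3n\lambda_i/s_n,\qquad k=\min\{n-d+1,\ \lfloor u/\kappa\rfloor+1\}.$$

Divide the draws into the first $k$, the middle $m=n-d+1-k$, and the last $d-1$. Let $U$ be the sum of $|x_j'b|$ over the middle draws. Then

$$e^{-2n\lambda_i}\le L_n(b)^m=E_*e^{-s_nU}\le P_*(U\le u)+e^{-3n\lambda_i}.$$

Thus $P_*(U\le u)\ge e^{-3n\lambda_i}$ for large $n$. If $U\le u$, then $U<\kappa k$, because either $\kappa k>u$ or there are no middle draws.

Given the middle draws, use Lemma 3(c) to choose $\tilde b\in\mathcal B_i$ for which the corresponding sum is at most $U$. Let $j_1,\dots,j_{d-1}$ be indices defining $\tilde b$ in (2.8). Consider the event that $U\le u$, the first $k$ draws all equal $i$, and the last $d-1$ draws are $j_1,\dots,j_{d-1}$. Its probability is at least $n^{-k-d+1}e^{-3n\lambda_i}$. This is at least $\exp(-Kn\lambda_i)$ for a suitable $K$, since

$$k\log n\le\log n+6n\lambda_i/(\kappa^2\gamma)\quad\text{and}\quad n\lambda_i\ge c\sqrt n .$$

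On this event the resampled regressors span $\mathbb R^d$. Suppose that $y_i\ne x_i'\beta_n^*$, and add $\delta\operatorname{sgn}(y_i-x_i'\beta_n^*)\,\tilde b$ to $\beta_n^*$, with $\delta>0$ small. The first $k$ terms of the criterion fall by at least $\kappa k\delta$ in total. The middle terms rise by at most $U\delta$, and the last terms do not change. As $U<\kappa k$, this contradicts minimality. $\square$

These bounds together give the exact conditions.

THEOREM 1. *Assume* (A1) *and* (A2), *and define $N$ by* (1.1) *and* (1.2).

(i) *$\hat\Sigma_n\to\Sigma$ a.s. if and only if $EN<\infty$. If $EN=\infty$, then $\limsup_n\operatorname{tr}\hat\Sigma_n=\infty$ a.s.*

(ii) *$\hat\Sigma_n\to\Sigma$ in probability if and only if $nP(N>n)\to0$. If this condition fails, then $\operatorname{tr}\hat\Sigma_n$ is not bounded in probability.*

(iii) *For each $p>0$, statements* (i) *and* (ii) *hold with $E_*|T_n^*|^p$ in place of $\hat\Sigma_n$ and its trace, and with $E|Z|^p$ in place of $\Sigma$, where $Z\sim\mathcal N(0,\Sigma)$.*

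*The assertions of necessity and divergence do not require* (A2).

PROOF. Let $N_i$ be the value of $N$ for the $i$th pair, and let $N_{(n)}=\max_{i\le n}N_i$. By Lemma 3(a),

$$\tfrac12\kappa\gamma\,\Lambda(x_i,\log n)\le\lambda_i\le\Lambda(x_i,\log n).$$

Let $n\ge2$. If $N_i\le n$, then $\ell_i\le N_i\Lambda(x_i,\log n)$. If $N_i>n$, then $\ell_i>(N_i-1)\Lambda(x_i,\log n)$. Hence

$$R_n\le CN_{(n)}/n\ \text{ if }N_{(n)}\le n,\qquad R_n\ge(N_{(n)}-1)/n\ \text{ if }N_{(n)}>n. \tag{2.13}$$

*Sufficiency.* If $EN<\infty$, then $N_{(n)}/n\to0$ a.s., and so $R_n\to0$ a.s. If $nP(N>n)\to0$, the same holds in probability. Lemma 4 applies in both cases.

Fix $p>0$. When $n$ is large and $R_n\le1/(8p+2)$, that lemma gives $P_*(|b^*|>e^{4t})\le n^de^{-(4p+1)t}$ for $t\ge\sqrt n$. Integrating,

$$E_*\big[|b^*|^pI(|b^*|>e^{4\sqrt n})\big]\le(4p+1)\,n^de^{-\sqrt n}.$$

Combine this with (2.2) and (2.3). Outside one null set, along any sequence of sample sizes on which $R_n\to0$, every moment of $T_n^*$ is bounded. The weak convergence in Lemma 2 then yields convergence of the covariance matrix and of all absolute moments. This proves the almost sure assertions. The assertions in probability follow because every subsequence has a further subsequence along which $R_n\to0$ a.s.

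*Necessity.* Fix $p>0$ and put $K_p=(K+2)/p$. Suppose $R_n\ge K_p$, and let $i$ attain the maximum in $R_n$. Then $\ell_i\ge K_pn\lambda_i\ge cn^{1/2+4\gamma}$. On the event $A_i$ of Lemma 5 we have $x_i'b^*=\varepsilon_i$. So, for large $n$,

$$|b^*|-1\ge e^{\ell_i}/M_n-1\ge e^{\ell_i}/(2M_n)\quad\text{on }A_i .$$

Moreover,

$$P_*(A_i)\{e^{\ell_i}/(2M_n)\}^p\ge e^{2n\lambda_i}(2M_n)^{-p}\ge e^{\sqrt n}.$$

Since $|\hat b|\le1$, we get $E_*|T_n^*|^p\ge e^{\sqrt n}$. For the trace, take $p=2$ and a conditionally independent copy $b^{**}$ of $b^*$. By (2.2),

$$\operatorname{tr}\hat\Sigma_n=\tfrac n2E_*|b^*-b^{**}|^2\ge\tfrac n2P_*(|b^{**}|\le1)\,P_*(A_i)\{e^{\ell_i}/(2M_n)\}^2\ge e^{\sqrt n}.$$

Thus, a.s. for large $n$,

$$R_n\ge K_p\Rightarrow E_*|T_n^*|^p\ge e^{\sqrt n},\qquad R_n\ge K_2\Rightarrow\operatorname{tr}\hat\Sigma_n\ge e^{\sqrt n}. \tag{2.14}$$

If $EN=\infty$, the second Borel–Cantelli lemma gives $\limsup N_n/n=\infty$ a.s. By (2.13), $\limsup R_n=\infty$ a.s., and (2.14) gives the asserted divergence.

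If $nP(N>n)\not\to0$, choose $\delta>0$ and integers $m_j\to\infty$ with $m_jP(N>m_j)\ge\delta$. Let $k$ be an integer exceeding $K_p$ and $K_2$, and put $n_j=\lfloor m_j/k\rfloor$. By (2.13),

$$\liminf_jP(R_{n_j}\ge k)\ge\liminf_jP(N_{(n_j)}>m_j)\ge1-e^{-\delta/k}>0.$$

By (2.14), neither $E_*|T_n^*|^p$ nor $\operatorname{tr}\hat\Sigma_n$ is bounded in probability. $\square$

For the usual designs, $N$ can be replaced by an explicit function of the error. Each function $\varphi$ below is taken to be zero to the left of a large constant.

COROLLARY 1. *Assume* (A1) *and* (A2), *and let $x$ be bounded or independent of $\varepsilon$. In each of the following cases, $\hat\Sigma_n$ is strongly consistent if and only if $E\varphi(|\varepsilon|)<\infty$, and weakly consistent if and only if $nP(\varphi(|\varepsilon|)>n)\to0$.*

(a) *$d=1$, with $\varphi(t)=\log t/\log\log t$.*

(b) *$d\ge2$ and, for some $\alpha>0$,*

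$$\sup_{|v|=1}P(|x'v|\le t)\le Ct^\alpha\quad(t>0), \tag{2.15}$$

*with $\varphi(t)=\log t/\log\log\log t$.*

(c) *Some coordinate of $x$ has at least two atoms, with $\varphi(t)=\log t$.*

*Under* (A1) *and* (A2) *alone, $E[|x|\log^+|\varepsilon|]<\infty$ is sufficient for strong consistency. If $d\ge2$, then $E\varphi(|\varepsilon|)<\infty$ with the $\varphi$ of* (b) *is necessary, whatever the design.*

PROOF. Let $\theta(s)$ be $s$, $\log s$ and $1$ in the three cases. We claim that, for large $s$ and all $a$,

$$\Lambda(a,s)\le C\theta(s),\qquad\Lambda_0(s)\ge c\theta(s). \tag{2.16}$$

In case (a), $\Lambda(1,s)=\Lambda_0(s)=s$.

For any design with $d\ge2$, the second coordinate $z$ of $x$ is nondegenerate, because $H$ is nonsingular. Choose two disjoint compact intervals of positive probability for $z$, at distance $2\delta$ from each other. One of them is at distance at least $\delta$ from the second coordinate $a_2$ of $a$. Cut it into $\lceil s\rceil$ equal pieces. Some piece, with midpoint $z_0$, has probability at least $c/s$. Choose $b$ so that $x'b=(z-z_0)/(a_2-z_0)$. Then $a'b=1$, and $s|x'b|\le C$ on that piece. Thus $\Lambda(a,s)\le\log s+C$. Under (2.15),

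$$E e^{-s|x'v|}=\int_0^\infty P(|x'v|\le t/s)e^{-t}dt\le Cs^{-\alpha},$$

which gives the lower bound in case (b).

In case (c), use the same form of $b$ for the coordinate in question. Take for $z_0$ whichever of two fixed atoms differs from that coordinate of $a$. This gives $\Lambda(a,s)\le C$. The bound $\Lambda_0(s)\ge\Lambda_0(1)>0$ for $s\ge1$ holds for every design. So (2.16) is proved.

For a large fixed $n_0$, let $N'=\min\{n\ge n_0:\log^+|\varepsilon|\le n\theta(\log n)\}$. Inverting $n\theta(\log n)$ shows that $N'$ lies between two constant multiples of $1+\varphi(|\varepsilon|)$. The first bound in (2.16) gives $N'\le CN$. The second, with Lemma 3(a), gives $N\le C|x|N'$. Therefore

$$c\{1+\varphi(|\varepsilon|)\}\le N\le C|x|\{1+\varphi(|\varepsilon|)\}.$$

For bounded $x$ the equivalences are now immediate from Theorem 1. For $x$ independent of $\varepsilon$, condition on $x$ and use $E|x|<\infty$, with dominated convergence for the weak statement. The last two assertions follow because the right inequality with the $\varphi$ of (c) holds for every design, and the left inequality with the $\varphi$ of (b) holds whenever $d\ge2$. $\square$

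**3. Some remarks.** Condition (A2) is automatic when $x$ takes finitely many values. It also follows from (2.15). Indeed, $|D|$ is the product of the distances from each $x_k$ to the span of its predecessors, and each distance is at least $|x_k'v|$ for a unit vector $v$ determined by those predecessors. Hence $P(|D|\le t)\le Ct^{\alpha/d}$.

In turn, (2.15) holds under (A1) if $x=(1,z')'$ and $z$ has a bounded density. For $R\ge1$ and $t<\frac12$, the set $\{z:|x'v|\le t,\ |z|\le R\}$ has volume at most $CR^{d-1}t$, while $P(|z|>R)\le CR^{-2}$. Take $R=t^{-1/(d+1)}$.

Suppose instead that some regressors are finitely valued and the others have a bounded conditional density given these. For each configuration of the discrete regressors, $D$ is a polynomial in $k$ continuous variables, of degree at most one in each. Unless it vanishes identically, induction on $k$ shows that $\{|D|\le t\}$ meets $[-R,R]^k$ in volume at most $CR^kt^\alpha$, for some $\alpha>0$ and all $t\le1\le R$. The same truncation then gives (A2).

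Condition (A2) cannot simply be omitted. Let $x=(1,z)'$ with $z=\exp(-e^{1/U})$ and $U$ uniform on $(0,1)$. Let $\tau=\frac12$, and let $y=\varepsilon$ be uniform on $(-1,1)$ and independent of $U$. Then (A1) holds and $N=2$. Almost surely, for large $n$, two of $U_1,\dots,U_n$ are below $n^{-1/2}$, while any two of the errors differ by at least $n^{-4}$. With $P_*$-probability at least $n^{-n}$, the resample consists of just those two observations. The fitted line then passes through both, and its slope is at least $n^{-4}\exp(e^{\sqrt n})$ in absolute value. By (2.2), $\operatorname{tr}\hat\Sigma_n\to\infty$ a.s.

Theorem 1 remains true if singular resamples are discarded, that is, if $P_*$ is conditioned on the resampled regressors spanning $\mathbb R^d$. On the event $\Omega_n$ in the proof of Lemma 2, all minimizers lie in a bounded set, so the resample is nonsingular. The conditioning event therefore has probability tending to 1. The weak limit is unchanged, and our upper bounds at most double. The event in Lemma 5 already consists of nonsingular resamples.

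Finally, the tail conditions concern the exact bootstrap covariance, and two modifications avoid them. Both need only (A1). First, in the spirit of the truncation of Shao (1992), replace $\beta_n^*$ by $\hat\beta_n$ whenever $|\beta_n^*-\hat\beta_n|>e^{\sqrt n}$. By Lemma 2, the resulting covariance estimator is strongly consistent. Second, take the sample covariance matrix of $B_n$ independent replicates of $T_n^*$, where $B_n\to\infty$ and $B_n\le e^{\sqrt n}$. By (2.2), with $P_*$-probability tending to 1 no replicate has $|b^*|>1$. Chebyshev's inequality and (2.3) then show that this matrix converges to $\Sigma$ in $P_*$-probability, a.s. When the tail conditions fail, the divergence in Theorem 1 thus comes from resamples that a simulation of this size is unlikely to meet.
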